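# Spectrum Reservation without Contracts: When a Strategic Device Makes a Learning Database Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the TV white space market of Luo, Gao and Huang, in which a database reserves spectrum at its own risk and resells it to a white space device (WSD) at a fixed wholesale price. Suppose that the database charges no reservation fee and commits to a standard rule for learning its own most profitable reservation. A patient, risk-neutral WSD can manipulate this rule by misreporting its scheduled demand and by buying spectrum that it does not need. We show that this manipulation makes the market efficient when the bursty demand has a strictly increasing failure rate. Over $N$ reservation periods, every best response attains the integrated network profit, and gives the database its symmetric-information profit, up to $O(N^{-1/2})$ per period. The rule uses neither the demand distributions nor the retail prices. Any fee-free rule that is efficient without knowing the retail prices must split the profit in the same way. If the failure rate falls between two critical quantiles, no such rule is efficient in both of two nearby markets. Finally, when each reservation period contains many independent access periods, a clipped rule is nearly efficient for arbitrary privately known demand distributions.

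**Index Terms:** TV white space, spectrum reservation, newsvendor learning, strategic manipulation, double marginalization.

## I. Introduction

### A. Background and Motivations

In a broker-based TV white space market, a database leases spectrum ahead of time at unit cost $c$ and resells it to WSDs at a wholesale price $w$. Luo, Gao and Huang [1] identified two reasons why a database that bears the over-reservation risk reserves the wrong amount. First, it does not know the WSD's scheduled demand, which the WSD would like to overstate. Second, it values a marginal sale at $w$, whereas the network values it at the retail price $s>w$. This is double marginalization.

Their remedy is a menu of reservation fees. The menu depends on the demand distributions and the retail prices, and it under-reserves for every type of WSD except the highest.

They also suggest that the distributions can be learned over time. However, the database's data are the WSD's own requests, and in the protocol of [1] the WSD always requests exactly its demand. Once requests influence future reservations, the WSD has a reason to buy spectrum that it will not use. We call this *padding*.

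### B. Market Model and Problem

We keep the prices, the two kinds of demand and the two time scales of [1]. We remove the reservation fee and let the WSD choose its reports and requests freely. Our question is:

- *If the database simply learns its most profitable reservation from what the WSD reports and buys, where does a strategic WSD lead it?*

There are two difficulties.

*(i) Dynamic manipulation.* The WSD may build up the reservation in one phase and exploit it in another, so we must consider all history-dependent strategies.

*(ii) Information asymmetry.* By misreporting, the WSD can sell out a small reservation cheaply in some periods and obtain a large one in others.

### C. Results and Contributions

The basic mechanism is simple. A learning database keeps a marginal unit of spectrum if that unit is bought in a fraction $c/w$ of the access periods. Keeping the unit therefore costs the WSD $w\cdot(c/w)=c$ per period, which is its cost to the network. The main work is to determine when the WSD can evade this price.

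All results concern one risk-neutral WSD that does not discount and a database that commits to its rule.

- *Efficiency through manipulation.* Under information symmetry, padding cancels double marginalization. Under information asymmetry, it also removes the loss from private information, provided that the bursty demand has a strictly increasing failure rate.
- *Limits of all fee-free rules.* Efficiency without knowledge of the retail prices determines the profit split. This yields an impossibility result when the failure rate condition is reversed.
- *Arbitrary private information.* With $T$ independent access periods per reservation period, one change to the rule removes the assumptions on the shape of demand, at an extra loss of $O(T^{-1/2})$.

**Table I. Key results.** "Regular" is the density condition of Section III.

| Private information | Bursty demand | Rule | Result |
|---|---|---|---|
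| None at reservation time | Regular | Tracking | Loss $O(N^{-1/2})$ (Theorem 1) |
| Scheduled demand | Regular, strictly increasing failure rate | Tracking | Loss $O(N^{-1/2})$ (Theorem 2) |
| Scheduled demand | Regular | Any that ignores retail prices | Efficiency fixes the split (Theorem 3) |
| Scheduled demand | Regular, failure rate falls between the critical quantiles | Any that ignores retail prices | Fails in one of two nearby markets (Theorem 4) |
| Whole demand distribution | Independent across access periods | Clipped tracking | Loss $O(N^{-1/2}+T^{-1/2})$ (Theorem 5) |

Section II reviews related work. Sections III and IV give the model and the benchmarks, and Sections V–VII state the results. Section VIII gives an example, and Section IX concludes. Proofs are in the Appendix.

## II. Related Work

Contracts for credible forecast sharing were developed by Cachon and Lariviere [2] and by Özer and Wei [3]. Without a contract, the one-shot game has only an uninformative equilibrium [4], although communication can revive if the supplier also sets the wholesale price after the report [5]. Revenue sharing coordinates a supply chain [6], but it ties payments to retail revenue.

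The closest result is due to Ren, Cohen, Ho and Terwiesch [7]. They show that review strategies can sustain truthful forecasts and the system-optimal capacity as one equilibrium of a long-term relationship. Their supplier deliberately builds that capacity, and so must know the demand model and the buyer's margin. Our database knows neither and pursues only its own profit. We obtain efficiency for every best response, with a finite-horizon rate. On the other hand, we assume commitment to the rule, which they do not need.

Our tracking rule is the stochastic gradient method for the newsvendor [8], also known as quantile tracking. The telescoping argument in Lemma 3(a) comes from online conformal prediction [9], [10]. Cesa-Bianchi *et al.* [11] study supply-chain learning that converges to the stage-game equilibrium, where double marginalization persists.

We also draw on several general ideas. A patient player can secure its Stackelberg payoff against a no-regret learner [12]. A party that compensates a decision maker internalizes the joint surplus [13]. Frequency constraints can discipline reports [14], and Jain and Perchet [15] show that a forecaster facing a calibration test may gain by garbling information. Our WSD also controls the outcomes against which it is tested. The proof of Theorem 3 adapts the payoff-equivalence argument of Holmström [16].

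To our knowledge, the efficiency of a manipulated newsvendor learner, and the role of the failure rate in it, are new.

## III. System Model

### A. Prices and Demand

There are $N$ reservation periods, each containing $T\ge1$ access periods. The WSD earns $r$ per unit from subscribers and $s$ per unit from random users, where $r\ge s>w>c>0$. Put
$$\gamma=c/w,\qquad \theta=1-w/s .$$

Demand in access period $(n,t)$ is $d_{n,t}=\xi_n+\varepsilon_{n,t}$, the sum of scheduled and bursty demand. Subscribers are served first, so $q$ units of spectrum yield revenue
$$v(q)=(r-s)\min\{q,\xi\}+s\min\{q,d\}. \tag{1}$$

The scheduled demands $\xi_n\ge0$ form an arbitrary exogenous sequence, independent of the bursts. The vectors $(\varepsilon_{n,1},\dots,\varepsilon_{n,T})$ are independent across $n$, and each coordinate has distribution function $G$. Dependence within a reservation period is allowed.

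Except in Section VII, $G$ is *regular*: it has a density $g$ that is continuous and positive on an interval $(0,\bar\varepsilon)$, with $\bar\varepsilon\le\infty$, and zero elsewhere. Write $\bar G=1-G$, and let $\rho=g/\bar G$ be the failure rate.

The database knows a number $M$ that strictly exceeds every integrated optimal reservation, as defined in Section IV.

### B. Reservation and Access Processes

Each reservation period proceeds as follows.

1. The WSD observes $\xi_n$ and sends a report $m_n\in[0,M]$.
2. The database announces a reservation $k_n\in[0,2M]$, which costs it $ck_n$ per access period.
3. In each access period, the WSD observes its demand and makes any nonnegative request. It receives the smaller of its request and $k_n$, denoted $q_{n,t}$, and pays $wq_{n,t}$.

There are no other payments. A *rule* specifies, for each $N$, how $k_n$ depends on the reports and requests so far. It may randomize. The WSD knows the rule, the prices and the demand model.

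An access period is *sold out* if $q_{n,t}=k_n$, including when $k_n=0$. Let $x_{n,t}$ be the indicator of this event, and let $\bar x_n=\frac1T\sum_t x_{n,t}$.

### C. Profits

Write $\langle X\rangle=\frac1{NT}\sum_{n,t}\mathbb E X_{n,t}$. The average profits of the WSD, the database and the network are, respectively,
$$U=\langle v(q)-wq\rangle,\qquad B=\langle wq-ck\rangle,\qquad W=U+B .$$

**Definition 1.** For $\beta\ge0$, a *$\beta$-best response* is a WSD strategy whose profit $U$ is within $\beta$ of the supremum over all history-dependent, randomized strategies.

## IV. Benchmark Solutions and Profit Bounds

If the WSD requests exactly its demand, a reservation $k$ gives the network and the database the expected profits
$$\Pi_n(k)=\mathbb E_\varepsilon v(k)-ck,\qquad \pi_n(k)=w\,\mathbb E_\varepsilon\min\{k,d\}-ck .$$
We use these formulas for all real $k$. Let $z_p=G^{-1}(1-c/p)$. As in [1], the respective maximizers are
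$$k_n^\circ=\xi_n+z_s,\qquad k_n^{\rm sym}=\xi_n+z_w. \tag{2}$$
The gap $\Delta=z_s-z_w$ is the effect of double marginalization. Define
$$W^\circ=\langle\Pi_n(k_n^\circ)\rangle,\qquad B^\circ=\langle\pi_n(k_n^{\rm sym})\rangle,\qquad U^\circ=W^\circ-B^\circ .$$
Thus $W^\circ$ is the integrated network profit, and $B^\circ$ is the database's symmetric-information profit.

Let $\ell=v(k)-v(q)\ge0$ be the revenue that the WSD forgoes by buying too little. Since $k_n$ is fixed before the bursts of period $n$ are drawn,
$$W^\circ-W=\langle\Pi_n(k_n^\circ)-\Pi_n(k_n)\rangle+\langle\ell\rangle\ge0. \tag{3}$$

The next two bounds hold for every rule and every strategy. They do not use regularity.

**Lemma 1.** *Let $y_n\le k_n$ be bounded and determined before the bursts of period $n$. Then*
$$U\le\langle\Pi_n(k_n)-\pi_n(y_n)\rangle+w\langle(k_n-y_n)(\gamma-x)\rangle-\theta\langle\ell\rangle. \tag{4}$$
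*Equality holds, with $\ell=0$, if the WSD buys $k_n$ when $d\ge y_n$ and buys $d$ otherwise.*

**Lemma 2.**
$$U\le U^\circ-\theta(W^\circ-W)+w\langle(k_n-k_n^{\rm sym})^+(\gamma-x)\rangle. \tag{5}$$

By (5), the WSD bears a fixed share of any network loss, unless it can obtain large reservations that rarely sell out.

## V. Decentralized Spectrum Reservation: Learning Approach

### A. The Tracking Rule

The database reserves the reported demand plus a learned margin:
$$k_n=(m_n+b_n)^+,\qquad b_{n+1}=\min\{M,\ b_n+\eta(\bar x_n-\gamma)\}, \tag{6}$$
where $b_1=0$ and $\eta=M/\sqrt N$. Against an honest WSD, $w(\bar x_n-\gamma)$ is an unbiased estimate of $\pi_n'(k_n)$. The rule then learns the inefficient margin $z_w$.

**Lemma 3.** *Under (6), along every play, $b_n\in[-2M,M]$ and*

*(a)* $\frac1N\sum_n(\gamma-\bar x_n)\le 2/\sqrt N$;

*(b)* $\frac1N\sum_n(b_n-z_w)^+(\gamma-\bar x_n)\le\eta/2$.

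The WSD has a simple way to exploit the rule.

**Definition 2.** Under the *top-up strategy*, the WSD reports $m_n=\xi_n$. It buys the whole reservation whenever $d\ge k_n-\Delta$, and otherwise buys $d$.

Below, $C$ denotes positive constants that depend only on the prices, $G$ and $M$.

**Lemma 4.** *Under (6), the top-up strategy earns $U\ge U^\circ-C/\sqrt N$.*

### B. Information Symmetry

Suppose first that the database observes $\xi_n$ and sets $m_n=\xi_n$. The WSD controls only its requests.

**Theorem 1.** *Under information symmetry, for every regular $G$, every $\beta$-best response to (6) satisfies*
$$(W^\circ-W)+|B-B^\circ|+\langle(k_n-k_n^\circ)^2\rangle\le C\big(\beta+N^{-1/2}\big). \tag{7}$$

The WSD therefore moves the margin from $z_w$ to $z_s$, although the database never uses $s$. In the limit, the payments for padding exactly compensate the database for the larger reservation.

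### C. Information Asymmetry

With free reports, the true margin $k_n-\xi_n$ is no longer tied to $b_n$, so Lemma 3(b) does not control (5). We must work with the overall sell-out frequency. Define
$$\Lambda(z)=\int_z^{z_s}\big(s\bar G(u)-c\big)du+(r-s)(-z)^+,\qquad \Gamma(z)=\int_z^{z_s}\big(w\bar G(u-\Delta)-c\big)du .$$
These are the nonnegative losses
$$\Lambda(z)=\Pi_n(k_n^\circ)-\Pi_n(\xi_n+z),\qquad \Gamma(z)=\pi_n(k_n^{\rm sym})-\pi_n(\xi_n+z-\Delta).$$
Taking $y_n=k_n-\Delta$ in Lemma 1 gives
$$U\le U^\circ-\langle(\Lambda-\Gamma)(k_n-\xi_n)\rangle-\theta\langle\ell\rangle+w\Delta\langle\gamma-x\rangle, \tag{8}$$
with equality for the top-up strategy. A distorted margin thus costs the network $\Lambda$, and at most $\Gamma$ of that cost can be shifted to the database.

**Lemma 5.** *If $\rho$ is strictly increasing on $(0,\bar\varepsilon)$, there is $\mu>0$ such that $\Lambda-\Gamma\ge\mu\Lambda$ on $[-M,2M]$.*

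**Theorem 2.** *Let the scheduled demands be private, and let $G$ be regular with a strictly increasing failure rate. Then every $\beta$-best response to (6) satisfies (7).*

The hypothesis covers the chi-square bursts used in [1] whenever they have more than two degrees of freedom. No distribution is assumed for the scheduled demand.

The limiting conclusion uses only two properties of the learner.

- A rule is *calibrated* if $\langle x\rangle\ge\gamma-o(1)$ as $N\to\infty$, uniformly over WSD strategies.
- A rule is *consistent* if it learns from stationary requests, in the following sense. Suppose the WSD reports $\xi_n$ and requests $\xi_n+\phi(\varepsilon_{n,t})$, for a fixed nondecreasing $\phi\ge0$. If $w\,\mathbb E\min\{z,\phi(\varepsilon)\}-cz$ has a unique maximizer $z^*\in(0,M)$, then $\langle|k_n-\xi_n-z^*|\rangle\to0$.

**Corollary 1.** *Under the hypotheses of Theorem 2, take any calibrated and consistent rule. Every sequence of $o(1)$-best responses has $W^\circ-W\to0$ and $B-B^\circ\to0$.*

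## VI. Limits of Fee-Free Reservation

We now allow any rule that does not depend on the retail prices. A *market* consists of $c,w,M,T$ and the law of demand. Fix $(r,s)$ and consider the retail prices
$$(r_\tau,s_\tau)=(w,w)+\tau(r-w,\ s-w),\qquad 0<\tau\le1 .$$

**Definition 3.** A rule *supports efficiency* in a market if, at each pair $(r_\tau,s_\tau)$, some sequence of $o(1)$-best responses has $W^\circ-W\to0$ as $N\to\infty$.

This is weaker than the conclusion of Theorem 2, which covers every such sequence.

### A. The Profit Split

**Theorem 3.** *Suppose that a rule supports efficiency in a market. At prices $(r,s)$, every sequence of $o(1)$-best responses has $U-U^\circ\to0$. If the sequence also has $W^\circ-W\to0$, then $B-B^\circ\to0$.*

A database that wants efficiency without fees and without knowing the retail prices therefore cannot earn more than $B^\circ$, even if it knows the demand distributions.

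### B. The Failure Rate Condition

Let the $\zeta_n$ be i.i.d. uniform on $[0,1]$, independent of bursts $\varepsilon_{n,t}$ that are i.i.d. with law $G$. Fix $M>z_s$ and any $T$. For small $\delta>0$, consider two markets with the same total demand.

- *Market I:* the private scheduled demand is $\delta\zeta_n$, and the bursty demand is $\varepsilon_{n,t}$.
- *Market II:* the scheduled demand is $0$, and the bursty demand is $\varepsilon_{n,t}+\delta\zeta_n$.

**Theorem 4.** *Let $G$ be regular with $\rho(z_w)>\rho(z_s)$. For all sufficiently small $\delta>0$, no rule supports efficiency in both markets, even if it is tailored to $G$ and $\delta$.*

If $\rho$ fails to be nondecreasing, then for any $c$ the hypothesis holds for some $s>w>c$, because $z_w<z_s$ can be any two points of $(0,\bar\varepsilon)$.

In contrast, suppose that $\rho$ is strictly increasing. The failure rate of $\varepsilon+\delta\zeta$ at $z$ is the $\bar G$-weighted average of $\rho$ over $[z-\delta,z]$, so it is strictly increasing too. Theorem 2 then makes the tracking rule efficient in both markets.

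## VII. Spectrum Reservation under General Private Information

Now let $(\xi_n,G_n)$ be an arbitrary exogenous sequence, with each pair privately known to the WSD at the start of period $n$. Each $G_n$ is any distribution on $[0,\infty)$, possibly with atoms. Given this sequence, all bursts are independent, and $\varepsilon_{n,t}$ has law $G_n$. The benchmarks (2) use the lower quantiles of $G_n$, and we still assume $k_n^\circ<M$.

The database now limits the credit that the WSD can earn in any one reservation period:
$$k_n=(m_n+b_n)^+,\qquad b_{n+1}=\min\big\{M,\ b_n+\eta\min\{\bar x_n-\gamma,\ T^{-1/2}\}\big\}, \tag{9}$$
with $b_1$ and $\eta$ as before.

**Theorem 5.** *In this model, every $\beta$-best response to (9) satisfies*
$$\max\{W^\circ-W,\ |B-B^\circ|\}\le\frac{s}{s-w}\Big(\beta+8rM\big(T^{-1/2}+N^{-1/2}\big)\Big).$$

This is consistent with Theorem 4, which keeps $T$ fixed and allows dependent bursts within a reservation period.

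## VIII. Numerical Results

We use the prices of [1]: $r=1$, $s=0.8$, $w=0.5$ and $c=0.2$. Let $\xi$ be uniform on $[15,45]$ and $\varepsilon$ uniform on $[0,60]$. Then $z_w=36$, $z_s=45$, and $\mathbb E\min\{z,\varepsilon\}=z-z^2/120$ on $[0,60]$. Table II follows in closed form.

**Table II. Expected profits per access period.** The database bears the risk except in the first row.

| Arrangement | Reservation | Database | WSD | Network |
|---|---|---|---|---|
| WSD bears the risk, no contract | $\xi+22.5$ | 15.75 | 18.38 | 34.13 |
| No information sharing | $66$ | 14.09 | 22.37 | 36.46 |
| Information symmetry, no padding | $\xi+36$ | 14.40 | 22.56 | 36.96 |
| Contract of [1, Theorem 1] | $\xi+45-\frac38(45-\xi)$ | – | – | 37.22 |
| Tracking, strategic WSD, $N\to\infty$ | $\xi+45$ | 14.40 | 23.10 | **37.50** |

The contract's split is omitted because it depends on the WSD's minimum acceptable profit.

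Under the top-up strategy, the WSD buys any leftover of at most $9$ units, which averages $0.675$ units per access period. The database earns $0.5(58.125+0.675)-0.2\cdot75=14.40$, the same as with an honest WSD.

## IX. Conclusion

When the database bears the risk and learns from sales, the WSD can use its purchases to pay for extra reservation at cost. With a strictly increasing failure rate, this removes both inefficiencies identified in [1], without a reservation fee.

The results concern network efficiency, and a fee menu can still earn the database more. They also treat idle spectrum as worthless. If several WSDs shared one reservation, padding by one could displace another's demand or let the others free-ride. We have not analyzed that game.

## Appendix

### A. Proof for Lemma 1

In every access period,
$$q\ge\min\{y,d\}+(k-y)x-\ell/s. \tag{10}$$
If $x=1$, then $q=k$ and $\ell=0$, so (10) says that $y\ge\min\{y,d\}$. If $x=0$, then (1) gives
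$$\ell/s\ge\min\{k,d\}-\min\{q,d\}\ge\min\{y,d\}-q .$$
For the stated purchase policy, $\ell=0$ and (10) is an equality in both cases.

Using $v(q)=v(k)-\ell$ and $w\gamma=c$, we obtain
$$v(q)-wq\le[v(k)-ck]-[w\min\{y,d\}-cy]+w(k-y)(\gamma-x)-\theta\ell .$$
Both $k_n$ and $y_n$ are fixed before the bursts of period $n$, so averaging gives (4). ∎

### B. Proof for Lemma 2

Take $y_n=\min\{k_n,k_n^{\rm sym}\}$. We claim that
$$\pi_n(k_n^{\rm sym})-\pi_n(y_n)\le\frac ws\big(\Pi_n(k_n^\circ)-\Pi_n(k_n)\big).$$
If $k_n\ge k_n^{\rm sym}$, the left side is zero. Otherwise, note that
$$\frac ws\Pi_n(k)-\pi_n(k)=\frac ws(r-s)\min\{k,\xi_n\}+c\theta k$$
is increasing in $k$. The left side is therefore at most $\frac ws(\Pi_n(k_n^{\rm sym})-\Pi_n(k_n))$, which proves the claim. Substituting the claim into (4) and using (3) gives (5). ∎

### C. Proof for Lemma 3

If $b_n\le-M$, then $k_n=0$ and $\bar x_n=1$, so the margin rises. A single step lowers it by at most $\eta\le M$. Hence $b_n\in[-2M,M]$.

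Summing $\eta(\bar x_n-\gamma)\ge b_{n+1}-b_n$ gives $\eta\sum_n(\gamma-\bar x_n)\le2M$, which is (a).

For (b), let $\Phi(b)=\frac12((b-z_w)^+)^2$. This function is nondecreasing and has a 1-Lipschitz derivative. Therefore
$$\Phi(b_{n+1})\le\Phi(b_n)+\eta(b_n-z_w)^+(\bar x_n-\gamma)+\eta^2/2 .$$
Sum over $n$, and use $\Phi(b_1)=0\le\Phi(b_{N+1})$. ∎

### D. Proof for Lemma 4

The function $\Lambda$ is continuous and positive away from $z_s$. It is twice continuously differentiable near $z_s$, with $\Lambda(z_s)=\Lambda'(z_s)=0$ and $\Lambda''(z_s)=sg(z_s)>0$. Thus
$$C^{-1}(z-z_s)^2\le\Lambda(z)\le C(z-z_s)^2\qquad\text{on }[-M,2M]. \tag{11}$$

Put $e_n=b_n-z_s$. Under the top-up strategy, $k_n-\xi_n=\max\{b_n,-\xi_n\}$, so $|k_n-k_n^\circ|\le|e_n|$. Given the past, each access period sells out with probability
$$\bar G(b_n-\Delta)=\bar G(z_w+e_n).$$
This also holds when $b_n<-\xi_n$, where the probability is $1$.

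Since $\bar G(z_w)=\gamma$ and $g(z_w)>0$, there is $\nu>0$ such that $e(\bar G(z_w+e)-\gamma)\le-\nu e^2$ for $|e|\le3M$. Truncation at $M>z_s$ cannot increase $|e_{n+1}|$. Hence
$$\mathbb Ee_{n+1}^2\le(1-2\eta\nu)\mathbb Ee_n^2+\eta^2 .$$
Summing, with $e_1^2\le M^2$ and $N\eta^2=M^2$, gives $\langle e^2\rangle\le M/(\nu\sqrt N)$.

Profits are bounded, so by enlarging $C$ we may assume that $\eta\le(M-z_s)/2$. The update satisfies
$$\eta(\bar x_n-\gamma)\le b_{n+1}-b_n+\eta\,\mathbf 1\{b_n>M-\eta\}.$$
The last event implies $e_n>(M-z_s)/2$. By summation and Markov's inequality,
$$\langle x-\gamma\rangle\le\frac1{\sqrt N}+\frac{4\langle e^2\rangle}{(M-z_s)^2}\le\frac C{\sqrt N}.$$

Finally, (8) holds with equality and $\ell=0$. Using $\Gamma\ge0$ and (11),
$$U\ge U^\circ-C\langle e^2\rangle-w\Delta\langle x-\gamma\rangle\ge U^\circ-C/\sqrt N .\qquad ∎$$

### E. Proof for Theorem 1

The top-up strategy is available, so by Lemma 4 every $\beta$-best response has
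$$U\ge U^\circ-\beta-C/\sqrt N. \tag{12}$$
Since $m_n=\xi_n$, we have $(k_n-k_n^{\rm sym})^+=(b_n-z_w)^+$. Lemmas 2 and 3(b) give
$$U\le U^\circ-\theta(W^\circ-W)+w\eta/2 .$$
These two inequalities bound both $W^\circ-W$ and $|U-U^\circ|$ by $C(\beta+N^{-1/2})$. The bound on $B$ follows from
$$B-B^\circ=(U^\circ-U)-(W^\circ-W). \tag{13}$$
The bound on the reservations follows from (3) and (11). ∎

### F. Proof for Lemma 5

We have
$$(\Lambda-\Gamma)(z)=\int_z^{z_s}\big(s\bar G(u)-w\bar G(u-\Delta)\big)du+(r-s)(-z)^+ .$$
With $\rho=0$ on the negative axis, for $u<\bar\varepsilon$,
$$\frac{\bar G(u)}{\bar G(u-\Delta)}=\exp\Big(-\int_{u-\Delta}^u\rho\Big).$$
This ratio equals $1$ for $u\le0$, strictly decreases on $(0,\bar\varepsilon)$, and equals $w/s$ at $z_s$. The integrand $s\bar G(u)-w\bar G(u-\Delta)$ is therefore positive below $z_s$, negative on $(z_s,\bar\varepsilon)$, and nonpositive beyond. Hence $\Lambda-\Gamma>0$ away from $z_s$.

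At $z_s$, both functions and their first derivatives vanish, while
$$\Lambda''(z_s)=sg(z_s)=c\rho(z_s),\qquad\Gamma''(z_s)=wg(z_w)=c\rho(z_w).$$
So $(\Lambda-\Gamma)/\Lambda$ extends continuously to $z_s$, with value $1-\rho(z_w)/\rho(z_s)>0$. Let $\mu$ be its minimum on $[-M,2M]$. ∎

### G. Proof for Theorem 2

For every rule and strategy, $k_n-\xi_n\in[-M,2M]$. By (8), Lemma 5 and (3),
$$U\le U^\circ-\min\{\mu,\theta\}(W^\circ-W)+w\Delta\langle\gamma-x\rangle. \tag{14}$$
Under (6), Lemma 3(a) bounds the last term by $2w\Delta/\sqrt N$. The top-up strategy remains available, so (12) holds. The proof concludes as for Theorem 1. ∎

### H. Proof for Corollary 1

Fix $a\in(0,z_w)$. Let $\phi(\varepsilon)=\max\{\varepsilon,z_s\}$ if $\varepsilon\ge a$, and $\phi(\varepsilon)=\varepsilon$ otherwise. The probability $\Pr(\phi(\varepsilon)>z)$ is at least $\bar G(a)>\gamma$ for $z<z_s$, and at most $c/s<\gamma$ for $z\ge z_s$. Hence $z^*=z_s$. If the WSD reports truthfully and requests $\xi_n+\phi(\varepsilon_{n,t})$, consistency gives $\langle|k_n-k_n^\circ|\rangle\to0$.

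For a fixed request, the WSD's profit is $r$-Lipschitz in the reservation. At reservation $k_n^\circ$, these requests give the equality case of Lemma 1 with $y_n=\xi_n+a$. The strategy therefore earns at least
$$U^\circ-w(z_s-a)(\bar G(a)-\gamma)-o(1).$$
Letting $a\uparrow z_w$ shows that $o(1)$-best responses earn at least $U^\circ-o(1)$. Now apply (14), calibration and (13). ∎

### I. Proof for Theorem 3

At prices $(r_\tau,s_\tau)$, revenue equals $w\min\{q,d\}+\tau\alpha(q)$, where
$$\alpha(q)=(r-s)\min\{q,\xi\}+(s-w)\min\{q,d\}\in[0,2rM].$$
The rule does not depend on $\tau$. For a fixed strategy, both $U$ and $W$ are therefore affine in $\tau$, with the same slope $\langle\alpha(q)\rangle$.

Let $V(\tau)$ be the supremum of $U$, and let $W^\circ(\tau)$ be the integrated profit. Fix an integer $J$, and put $\tau_j=j/J$ for $1\le j\le J$. At each $\tau_j$, choose strategies as in Definition 3, and let $A_j$ be their slope.

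The strategy chosen at $\tau_j$ attains both $V(\tau_j)$ and $W^\circ(\tau_j)$ up to $o(1)$, and it is feasible at every other price. Thus, for $X=V$ and for $X=W^\circ$,
$$A_j/J-o(1)\le X(\tau_{j+1})-X(\tau_j)\le A_{j+1}/J+o(1).$$
So $W^\circ-V$ changes by at most $(A_{j+1}-A_j)/J+o(1)$ in absolute value at each step. These bounds telescope to at most $2rM/J+o(1)$.

At $\tau_1$, both $V(\tau_1)$ and $W^\circ(\tau_1)-B^\circ$ lie in $[0,2rM/J]$. Indeed, at $\tau=0$ the WSD's best profit is $0$ and the integrated profit is $B^\circ$. Therefore
$$|W^\circ(1)-B^\circ-V(1)|\le4rM/J+o(1).$$
Let $N\to\infty$ and then $J\to\infty$. This gives $V(1)-U^\circ\to0$, and (13) gives the claim about $B$. ∎

### J. Proof for Theorem 4

For $p\in\{w,s\}$, let $h_p(z)=p\,\mathbb E\min\{z,\varepsilon\}-cz$. This function is concave and is maximized at $z_p$, where $h_p''(z_p)=-c\rho(z_p)$. In Market I,
$$U^\circ_{\rm I}=(r-w)\delta/2+h_s(z_s)-h_w(z_w).$$

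In Market II,
$$p\,\mathbb E\min\{z,\varepsilon+\delta\zeta\}-cz=(p-c)\delta/2+\mathbb E\,h_p(z-\delta\zeta).$$
The maximizer lies in $[z_p,z_p+\delta]$. Uniformly on that interval, Taylor's theorem gives
$$\mathbb E\,h_p(z-\delta\zeta)=h_p(z_p)-\frac{c\rho(z_p)}2\Big[\Big(z-z_p-\frac\delta2\Big)^2+\frac{\delta^2}{12}\Big]+o(\delta^2).$$
Maximizing for $p=s$ and $p=w$ and subtracting, we get
$$U^\circ_{\rm II}+(r-s)\frac\delta2-U^\circ_{\rm I}=\frac{c\delta^2}{24}\big(\rho(z_w)-\rho(z_s)\big)+o(\delta^2). \tag{15}$$
Fix $\delta<\min\{z_s,M-z_s\}$ small enough that (15) is positive.

Suppose that one rule supports efficiency in both markets. At prices $(r,s)$, take $o(1)$-best responses in Market II whose network loss tends to zero. By Theorem 3, their profit tends to $U^\circ_{\rm II}$.

The WSD in Market I can play the same strategies, because it observes the same total demands. The joint law of demands, reservations and purchases is unchanged. By (1), its profit is larger by $(r-s)\langle\min\{q,\delta\zeta\}\rangle$.

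With $\ell$ computed in Market II, the inequality $d\ge\delta\zeta$ gives
$$(\delta\zeta-q)^+\le(\delta-k)^++(\min\{k,d\}-q)^+=(\delta-k)^++\ell/s .$$
The unique integrated optimum in Market II is at least $z_s>\delta$. Every $k\le\delta$ therefore incurs a network loss bounded away from zero. By (3), the averages of both terms on the right tend to zero, so $\langle\min\{q,\delta\zeta\}\rangle\to\delta/2$.

The WSD in Market I can thus earn $U^\circ_{\rm II}+(r-s)\delta/2>U^\circ_{\rm I}$ in the limit. This contradicts Theorem 3 for Market I. ∎

### K. Proof for Theorem 5

Put $\kappa=T^{-1/2}$. Equation (3) and Lemmas 1 and 2 remain valid in this model, with the same proofs.

*Upper bound on the WSD's profit.* As in Lemma 3, $b_n\in[-2M,M]$, and telescoping gives
$$\frac1N\sum_n\min\{\bar x_n-\gamma,\kappa\}\ge-2/\sqrt N .$$
Also, $(\gamma-\bar x_n)^+\le\kappa-\min\{\bar x_n-\gamma,\kappa\}$. Since $k_n\le2M$, Lemma 2 gives, for every strategy,
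$$U\le U^\circ-\theta(W^\circ-W)+2wM(\kappa+2N^{-1/2}). \tag{16}$$

*Target purchases.* Let $I_{n,t}=1$ if $d_{n,t}>k_n^{\rm sym}$, and $I_{n,t}=0$ if $d_{n,t}<k_n^{\rm sym}$. Break ties independently at random so that $\Pr(I_{n,t}=1)=\gamma$. This is possible because $k_n^{\rm sym}$ is a $(1-\gamma)$-quantile of demand.

Let $q^*=k_n^\circ$ if $I=1$, and $q^*=d$ otherwise. Then
$$v(q^*)=v(k_n^\circ),\qquad q^*=\min\{k_n^{\rm sym},d\}+(k_n^\circ-k_n^{\rm sym})I .$$
Since $w\gamma=c$, it follows that $\langle v(q^*)-wq^*\rangle=U^\circ$.

*A strategy close to the target.* The WSD reports $m_n=k_n^\circ$. It aims for exactly $j_n$ sell-outs, where $j_n=\lceil\gamma T\rceil$ if $b_n\le0$ and $j_n=\lfloor\gamma T\rfloor$ otherwise.

If $k_n>0$, it sets $x_{n,t}=I_{n,t}$ unless doing so would make the total $j_n$ unreachable. It buys $k_n$ when $x=1$, and $\min\{d,(1-1/T)k_n\}$ when $x=0$. If $k_n=0$, then $b_n\le0$ and every access period is sold out.

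In all cases, the step in $b_n$ is nonnegative when $b_n\le0$, nonpositive when $b_n>0$, and of size at most $\eta\kappa$. Hence
$$|k_n-k_n^\circ|\le|b_n|\le M\kappa .$$

When $k_n>0$, the number of access periods with $x\ne I$ is exactly $|\sum_tI_{n,t}-j_n|$. By independence, its expectation is at most $\sqrt T/2+1$. In these periods $|q-q^*|\le2M$. In all other periods, including those with $k_n=0$,
$$|q-q^*|\le|b_n|+2M/T\le3M\kappa .$$
Thus $\langle|q-q^*|\rangle\le6M\kappa$. Since $v(q)-wq$ is $r$-Lipschitz, every $\beta$-best response has
$$U\ge U^\circ-\beta-6rM\kappa. \tag{17}$$

*Combining the bounds.* Let $R=\beta+8rM(\kappa+N^{-1/2})$. Inequalities (16) and (17) give $W^\circ-W\le R/\theta$. By (13) and (17), $B-B^\circ\le R$. By (13) and (16),
$$B-B^\circ\ge-(1-\theta)(W^\circ-W)-R\ge-R/\theta .$$
Since $1/\theta=s/(s-w)$, the theorem follows. ∎
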